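\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathsf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{\bf Optimal Real-Time Community Detection in a Growing Time-Varying Network}
\author{Claude}
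\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markets such as the one for cryptocurrencies grow while their members move between latent communities. We study a sparse directed blockmodel with node covariates in continuous time, in which the number of nodes grows exponentially and each node redraws its membership at a constant rate. The parameters are fixed and known, and the number of communities and the positive connectivity matrix are arbitrary. For all but countably many link densities, we find the limiting minimal error in estimating the current link intensities from past data. A randomized polynomial-time algorithm comes within any $\varepsilon>0$ of this error, at all large dates simultaneously and without any labelled node. The degree of the polynomial depends on $\varepsilon$ and on the model. Under rank, balance and nondegeneracy conditions, the algorithm also comes within $\varepsilon$ of the minimal expected misclustering rate. In the planted partition case it beats random guessing down to the information-theoretic threshold. With $K$ communities and a within-community link rate twice the cross-community rate, this threshold lies below the Kesten--Stigum bound by a factor of order at least $K/\ln K$.
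\end{abstract}

\section{Introduction}

The number of traded cryptocurrencies went from one to several thousand in about a decade. \citet{GHT} describe this market by a directed time-varying network whose nodes carry technological covariates and may change community. To avoid look-ahead bias, they estimate the communities at each date from historical data only. They prove that a spectral method is consistent, uniformly over dates, when degrees are at least logarithmic. In their Remark~4 they observe that such bounds do not measure what is gained by combining links with covariates, and they ask for a uniform information bound for dynamic networks.

An investor needs to know the smallest error that can be reached in real time, and also whether a feasible computation reaches it. In sparse blockmodels these questions are believed to have different answers. With a fixed, large number of communities, exhaustive search succeeds well below the Kesten--Stigum bound \citep{BMNN,AS}, whereas polynomial-time methods are conjectured to fail there \citep{DKMZ,HS}. \citet{GZCMP} predict the same hard regime for dynamic networks on a fixed set of nodes.

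We show that the hard regime disappears once the model includes the entry of new nodes. Entry motivates the study of \citet{GHT}, although their blockmodel keeps the node set fixed. In our model the population grows exponentially, at a rate that may be arbitrarily small compared with the rate of membership turnover. Degrees have bounded mean and exponential tails, so there are no hubs. No label is revealed, and when the turnover rate is positive no label is permanent. The parameters are known and constant in time.

We obtain three results. First, a recursion on a random tree gives lower bounds on the error of every real-time estimator, both for link intensities and for memberships (Theorem~\ref{thm:lower}). Second, a randomized polynomial-time algorithm attains the bound for link intensities within any $\varepsilon>0$, almost surely at all large dates (Theorem~\ref{thm:upper}). This holds for every number of communities, every positive connectivity matrix, every law of a finite-valued covariate, and all but countably many link densities. Under rank, balance and nondegeneracy conditions, the bound on the expected misclustering rate is attained within $\varepsilon$ too (Theorem~\ref{thm:labels}). Third, in the planted partition case the computational and information-theoretic thresholds coincide, and they can lie far below the Kesten--Stigum bound (Theorem~\ref{thm:threshold}).

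The mechanism is as follows. A growing network was once small enough for its communities to be guessed. An accurate solution at one date can be moved forward to a slightly later date by one round of message passing. Reaching $N$ nodes takes a large multiple of $\ln N$ rounds, however, and the usual locally tree-like analysis does not extend that far. We overcome this by showing that the true message process imitates its tree idealization at a bounded cost in log-likelihood per round. A random attempt therefore succeeds with probability $N^{-O(1)}$. Reverse hypercontractivity shows that the algorithm's own randomness can supply the required luck, and a good attempt can be recognized on the most recent links.

This paper is related to the literature on optimal accuracy in sparse blockmodels. Efficient Bayes-optimal recovery is known above the Kesten--Stigum bound for two symmetric communities \citep{MNS,YP,HHMRS}, and for more communities when the signal is strong enough \citep{GP}. \citet{CMSW} cross that bound efficiently, with a number of communities that grows polynomially in $N$. For contextual and multilayer models, \citet{DSMM}, \citet{YLS} and \citet{GHL} derive thresholds or mutual information formulas. \citet{PZ} and \citet{LL} give error rates under changing memberships. All of these keep the node set fixed. For growing networks with permanent labels, \citet{HaSa} derive a message passing algorithm under an independence approximation and seed it from the earliest nodes; see also \citet{WX}. We know of no earlier proof of efficient optimal recovery, without labelled nodes, for an arbitrary number of changing communities.

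Our proofs also borrow from several other literatures. A solved region that spreads from a small nucleus is the mechanism of spatial coupling \citep{KRU,KMSSZ}. There the coupling and the nucleus are built by the designer, whereas here growth provides them. We compare experiments in the less-noisy order, in the $\chi^2$ form of \citet{MP}. Viewing a graph with message histories as a matching of half-edges follows \citet{CLR}. The lower bound for matchings is a version of a theorem of \citet{Lel}, which we prove by the method of \citet{Gur}. The reverse hypercontractive inequality is due to \citet{MOS}.

Section~\ref{sec:model} constructs the network. Section~\ref{sec:comm} presents the information bound, the algorithm and its optimality. Section~\ref{sec:impl} draws the consequences for the recovery threshold, and Section~\ref{sec:concl} concludes. The appendix contains all proofs.

\section{Construction of the Growing Network}\label{sec:model}

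\subsection{Entry, memberships and covariates}

Let $\cZ$ be a finite set of labels and $\bS$ the simplex of probability vectors on $\cZ$. Fix a strictly positive $\pi\in\bS$, a stochastic matrix $M$ from $\cZ$ to a finite set of covariate values, and a rate $\rho\ge0$. We choose the unit of time so that the population grows at rate one.

\begin{assumption}\label{as:nodes}
Nodes enter at the points $\beta_1<\beta_2<\cdots$ of a Poisson process on $\mathbb R$ with intensity $\ee^{\beta}\dd\beta$. Independently of the others, node $i$ draws a label $z_i(\beta_i)$ from $\pi$ and a covariate $X_i$ from $M(z_i(\beta_i),\cdot)$. It keeps $X_i$, and it redraws its label from $\pi$ at rate $\rho$.
\end{assumption}

We call $\xi_i=(\beta_i,X_i,z_i(\cdot))$ the \emph{type} of node $i$. The number $N_T$ of nodes present at date $T$ satisfies $N_T/\ee^T\to1$ almost surely. The covariate plays the role of the technology adopted at launch. The label dynamics are those of \citet{GZCMP}, in continuous time.

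\subsection{Directed links}

Fix a matrix $B\in(0,\infty)^{\cZ\times\cZ}$, not necessarily symmetric, and a density $d>0$.

\begin{assumption}\label{as:links}
Given the types, the links $i\to j$ form independent Poisson processes on $t\ge\max\{0,\beta_i,\beta_j\}$ with rates
$d\,\ee^{-t}B(z_i(t),z_j(t))$. For convenience we allow $i=j$.
\end{assumption}

Each node thus acquires links at a rate of order one. Without labels, this is a directed Poisson version of the growing graph of \citet{CHKNS}. Distinct row and column communities are covered by letting a label be a pair. If a period is the typical time between two entries, then on average at most $\rho$ nodes change community per period, in the spirit of Assumption~2 of \citet{GHT}.

Let $\cF_T$ be generated by the entry dates, covariates and dated links up to $T$. A \emph{real-time estimator} depends only on $\cF_T$, the parameters and independent randomness. For an estimate $\widehat P$ of the link intensities, the loss is
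\[
\cL_T(\widehat P)=\frac1{N_T^2}\sum_{i,j\le N_T}\big\{\widehat P(i,j)-B(z_i(T),z_j(T))\big\}^2 .
\]
Let $R:\cZ\to[K]=\{1,\dots,K\}$ assign a community to each label. The misclustering rate of $\widehat z\in[K]^{N_T}$ is
\[
\err_T^R(\widehat z)=\min_{\varpi}\frac1{N_T}\#\{i:\varpi(\widehat z_i)\ne R(z_i(T))\},
\]
where $\varpi$ ranges over the permutations of $[K]$. Both losses are zero if $N_T=0$.

\section{Communities in the Growing Network}\label{sec:comm}

\subsection{The information bound}\label{sec:bound}

A node is \emph{typical at date $s$} if its age $s-\beta$ is standard exponential and the rest of its type follows Assumption~\ref{as:nodes}. A \emph{stream} is a measurable family $(\Lambda_u)$ of measures on vectors $w\in(0,\infty)^\cZ$, indexed by the dates $u$ up to some finite date, with $\int\sum_aw(a)\,\Lambda_u(\dd w)$ bounded. A node \emph{observes} the stream if it sees its entry date $\beta$, its covariate $X$, and a Poisson process of pairs $(u,w)$, $u>\beta$, with intensity $w(z(u))\,\Lambda_u(\dd w)\,\dd u$.

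For a law $\mu$ on $\bS$, let $\Lambda[\mu]$ be the sum of the laws of $Bm$ and $B^\top m$, where $m\sim\mu$. Then $d\Lambda[\mu]$ describes outgoing and incoming links to neighbours whose posteriors have law $\mu$. Put the present at date $0$, and let $\one_a$ be the $a$th vertex of $\bS$. For $s\in\mathbb R$, set $\mu_s^{(0)}=\sum_a\pi_a\delta_{\one_a}$ and
\begin{equation}\label{eq:rec}
\mu_s^{(k+1)}=\begin{array}{l}\text{the law of the posterior of $z(s)$ for a node typical at $s$}\\ \text{that observes the stream }(d\Lambda[\mu_u^{(k)}])_{u\le0}.\end{array}
\end{equation}
Equivalently, grow a tree from the root by attaching, at each link, a node typical at the date of the link, with its label biased by $B$. Then $\mu_s^{(k)}$ is the law of the root's posterior when the tree is observed to depth $k$ and the labels at depth $k$ are revealed.

Revealing labels farther away is less informative. Hence $\mu_s^{(k)}$ decreases in the convex order to a limit $\mu_s=\mu_s(d)$. The limit is a fixed point of \eqref{eq:rec}, because the posterior is a continuous function of an almost surely finite number of marks. Let $m^R$ be the image of $m$ under $R$, put $\Sigma=\int mm^\top\mu_0(\dd m)$, and define
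\[
\cR(d)=\sum_{a,a'}\pi_a\pi_{a'}B(a,a')^2-\tr(B\Sigma B^\top\Sigma),\qquad
\cM^R(d)=1-\int\max_{k\in[K]}m^R(k)\,\mu_0(\dd m).
\]
Since links can be discarded, $\mu_s(d)$ increases with $d$ in the convex order. So $\cR$ and $\cM^R$ are nonincreasing.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:nodes} and~\ref{as:links}, all real-time estimators satisfy
\[
\liminf_{T\to\infty}\E\,\cL_T(\widehat P_T)\ge\cR(d),\qquad
\liminf_{T\to\infty}\E\err_T^R(\widehat z_T)\ge\cM^R(d).
\]
\end{theorem}

The proof is the familiar one in which distant labels are revealed. In static models with many communities the resulting bound is loose. Our main task is to show that here it is attained.

\subsection{Randomized message passing}

The algorithm has five tuning constants: a bin width $h\in(0,1]$, integers $r$ and $J$, a noise level $\eta\in(0,1)$, and an exponent $C_0$. Put $W=rh$. Bin $b\in\mathbb Z$ is the interval $I_b=((b-1)h,bh]$, and $\tau_b=\int_{I_b}\ee^{-u}\dd u$. Let $A_b(i,j)$ count the links $i\to j$ in bin $b$. A node is \emph{active} in bin $b$ if
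\[
\max\{(b-1)h,0\}-2W<\beta\le(b-1)h .
\]
Messages are symbols from $[J]$. We partition $\bS$ into $J$ cells of diameter at most $\delta_J$, where $\delta_J\to0$ as $J\to\infty$, and we fix a point in each cell.

A link consists of two \emph{stubs}, one with sign $+$ at its origin and one with sign $-$ at its destination. In round $\ell$, the \emph{summary} of a node records its covariate and its bin of entry. For each bin $b\le\ell-1$, each sign and each symbol, it also records the number, capped at $J$, of the node's stubs with that bin and sign whose last received symbol is the given one. Bins are indexed relative to $\ell$. The summaries used below lie in a finite set that does not depend on $\ell$. A \emph{table} is a map from this set to $[J]$.

\begin{algo}\label{alg}
At date $T$, let $L=\lfloor T/h\rfloor-1$. Run $\lceil\ee^{C_0L}\rceil$ independent \emph{trials}, each consisting of Steps 1--4.
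\begin{enumerate}
\item For $1\le b\le L$ and each ordered pair $(i,j)$ of nodes active in bin $b$, keep each of the $A_b(i,j)$ links with probability $1-\eta$, and add a Poisson$(\eta\tau_b)$ number of artificial links. Ignore all other links.
\item For each $b\le L$, each node active in bin $b$ and each sign, add a Poisson$(\eta h)$ number of \emph{dummy} stubs, which have no partner. A stub in a bin $b\le0$ receives one uniform random symbol and is never updated.
\item For $\ell=1,\dots,L$, draw a uniform random table $G_{\ell,b}$ for each $b\ge1$ with $\ell-r<b\le\ell$. All stubs in these bins then act simultaneously. A stub in bin $b$ sends the value of $G_{\ell,b}$ at the summary of its node, computed without that stub. It receives the symbol sent by its partner or, if it is a dummy, a uniform random symbol.
\item Draw a uniform random table $G_{L+1,L+1}$. For a node $i$ active in bin $L+1$, apply it to the node's summary in round $L+1$, and let $\widehat m_i$ be the chosen point of the resulting cell. For all other nodes let $\widehat m_i=\pi$. Put $\widehat P(i,j)=\widehat m_i^\top B\widehat m_j$.
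\item Select the trial that minimizes
\[
\sum_{i,j\le N_{Lh}}\Big\{\widehat P(i,j)^2-\frac{2\widehat P(i,j)A_{L+1}(i,j)}{d\,\tau_{L+1}}\Big\}.
\]
Output its $\widehat P$ as $\widehat P_T$, together with the memberships $\widehat z_{T,i}=\arg\max_k\widehat m_i^R(k)$.
\end{enumerate}
\end{algo}

The algorithm uses only $\cF_T$. As $L\le T/h$, almost surely it performs at most $N_T^{C}$ arithmetic and sampling operations at all large dates, for a constant $C$.

\subsection{Classification optimality}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:nodes} and~\ref{as:links} hold. For every $d'\in(0,d)$ and $\varepsilon>0$ there are tuning constants, depending only on the parameters, $d'$ and $\varepsilon$, for which Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\cL_T(\widehat P_T)\le\cR(d')+\varepsilon\qquad\text{almost surely.}
\]
In particular, let $d$ be a continuity point of $\cR$, which excludes at most countably many values. Then the minimal expected loss of real-time estimators converges to $\cR(d)$, and for every $\varepsilon>0$ the loss $\cR(d)+\varepsilon$ is attained in polynomial time.
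\end{theorem}

\begin{remark}
No condition is placed on the number of labels, the rank or spectrum of $B$, or the strength of the signal. The covariates enter through $M$ in \eqref{eq:rec}. At common continuity points, the difference between the values of $\cR(d)$ without and with covariates is therefore the exact gain from combining the two sources of information.
\end{remark}

To pass from link intensities to memberships we need the communities to be identified.

\begin{assumption}\label{as:id}
(i) Labels are pairs $a=(a_R,a_C)\in\cZ\subset[K]^2$, each coordinate takes all $K$ values, and $B(a,a')=B_0(a_R,a'_C)$ for an invertible matrix $B_0$. (ii) The vectors $B\pi$ and $B^\top\pi$ are constant. (iii) The support of $\mu_0(d)$ spans $\mathbb R^\cZ$.
\end{assumption}

\begin{remark}\label{rem:id}
Condition (i) is the full-rank co-blockmodel, and the diagonal $\cZ=\{(k,k)\}$ gives the ordinary blockmodel. Condition (ii) says that degrees do not reveal labels. By Lemma~\ref{lem:structure}, condition (iii) holds whenever $M$ has rank $|\cZ|$. It also holds in the planted partition model of Section~\ref{sec:impl} whenever $\mu_0\ne\delta_\pi$. Indeed, the span is then invariant under permutations and contains both $\pi$ and a nonconstant vector.
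\end{remark}

\begin{theorem}\label{thm:labels}
Let Assumptions~\ref{as:nodes}--\ref{as:id} hold, let $d$ be a continuity point of $\cR$, and let $R$ be the row or the column coordinate. For every $\varepsilon>0$ there are tuning constants for which Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\E\err_T^R(\widehat z_T)\le\cM^R(d)+\varepsilon .
\]
\end{theorem}

\section{Computational Implications}\label{sec:impl}

In the \emph{planted partition model} there are no covariates, $\cZ=[K]$, $\pi$ is uniform, and $R$ is the identity. The matrix $B$ equals $\gamma$ on the diagonal and $1$ elsewhere, where $\gamma>0$ and $\gamma\ne1$. Random guessing has misclustering rate $1-1/K$. Define
\[
d_*=\inf\{d:\mu_0(d)\ne\delta_\pi\}.
\]

\begin{theorem}\label{thm:threshold}
Consider the planted partition model under Assumptions~\ref{as:nodes} and~\ref{as:links}, with any $K\ge2$ and $\rho\ge0$.
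\begin{enumerate}
\item[(i)] If $d<d_*$, every real-time estimator has $\liminf_T\E\err_T^R\ge1-1/K$.
\item[(ii)] If $d>d_*$, a polynomial-time real-time estimator has $\limsup_T\E\err_T^R<1-1/K$.
\item[(iii)] If $\gamma=2$ and $K\ge100$, then $d_*\le10(1+4\rho)K\ln K$.
\end{enumerate}
\end{theorem}

\begin{remark}
The Kesten--Stigum bound is the density at which the uninformative solution of \eqref{eq:rec} becomes linearly unstable. For $\gamma=2$, the linearization acts on the posterior variances $\chi_s=\int\|m-\pi\|_2^2\,\mu_s(\dd m)$ by
\[
\chi\ \longmapsto\ \frac{2d}{K(K+1)}\int_{-\infty}^0\ee^{-2\rho|s-u|}\,\ee^{-\max\{s-u,0\}}\,\chi_u\,\dd u .
\]
The first exponential is the squared autocorrelation of the label. The second is the probability that the node has entered by date $u$. Weight dates by the population, that is, work in $L^2(\ee^s\dd s)$. The integral operator is then unitarily equivalent to convolution with $\ee^{-(2\rho+1/2)|s|}$ on a half-line, whose norm is $4/(1+4\rho)$. Hence, for $K\ge100$,
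\[
d_{\mathrm{KS}}=\frac{(1+4\rho)K(K+1)}8,\qquad \frac{d_*}{d_{\mathrm{KS}}}\le\frac{80\ln K}{K+1}.
\]
For large fixed $K$, efficient recovery is thus possible at an arbitrarily small fraction of the Kesten--Stigum bound, whatever the ratio $\rho$ of turnover to growth.
\end{remark}

\section{Conclusions}\label{sec:concl}

For an exponentially growing contextual blockmodel with known parameters and redrawn memberships, we have found the exact limit of real-time link estimation at all but countably many densities. This limit can be approached in polynomial time, uniformly over large dates. Under Assumption~\ref{as:id}, the minimal expected misclustering rate can be approached as well.

The degree of our polynomial is very large, so the algorithm establishes feasibility and is not meant for practice. It would be valuable to know whether ordinary belief propagation, run forward from the earliest nodes, does as well. Our results do not cover a fixed node set or a connectivity matrix that changes over time. In particular, they do not contradict the conjectured hardness of networks that do not grow.

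\appendix
\section*{\Large Supplementary Appendix}

Appendix~\ref{app:tune} chooses the tuning constants by analysing an idealized trial. Appendix~\ref{app:main} proves the theorems. Appendix~\ref{app:lem} contains the technical lemmas, whose proofs use neither the theorems nor Lemma~\ref{lem:wave}. We write $|y|$ for the $\ell_1$ norm of a vector and $\nu$ for the intensity measure of the Poisson process of types. The restriction of $\ee^{-u}\nu$ to $\{\beta\le u\}$ is the law of a node typical at $u$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $T$, $L$, $\ell$ or $b$.

\section{Choice of Tuning Parameters}\label{app:tune}

Fix $L$ and the tables. The \emph{history} of a stub is the list of symbols it receives, and it has length at most $r$. Let $\sigma_i(b,\pm,f)$ count the stubs of node $i$ with bin $b$, sign $\pm$ and history $f$. The array $\sigma_i$, together with $\beta_i$ and $X_i$, determines $\widehat m_i$ and every symbol that node $i$ sends.

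Put $\widetilde B=(1-\eta)dB+\eta\one\one^\top$, where $\one$ is the vector of ones. After Step~1, the number of links in bin $b\ge1$ from a node of type $\xi$ to a node of type $\zeta$ is Poisson with mean
\[
k_b(\xi,\zeta)=\one\{\xi,\zeta\text{ active in bin }b\}\int_{I_b}\ee^{-u}\widetilde B(z_\xi(u),z_\zeta(u))\,\dd u .
\]
The number of dummy stubs with a given sign and history is Poisson with mean $\alpha_b$, which is $\eta h$ divided by the number of possible histories in bin $b$.

In the \emph{ideal trial}, the counts $\sigma_i(b,\pm,f)$ of active nodes are independent Poisson variables given the types. For $b\ge1$ their means are
\begin{equation}\label{eq:ideal}
\begin{split}
\lambda_b^+(\xi,f)&=\alpha_b+\int k_b(\xi,\zeta)\,q_b(f\mid\zeta)\,\nu(\dd\zeta),\\
\lambda_b^-(\xi,f)&=\alpha_b+\int k_b(\zeta,\xi)\,q_b(f\mid\zeta)\,\nu(\dd\zeta).
\end{split}
\end{equation}
Here $q_b(\cdot\mid\zeta)$ is the law of the list of symbols that a node of type $\zeta$, in the ideal trial, would send on one additional stub in bin $b$. Symbols sent in round $\ell$ depend only on symbols received earlier. So \eqref{eq:ideal} defines the ideal trial by induction on the rounds, and the definitions for successive rounds agree on summing over the last symbol.

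The bins $b\le0$ provide the initial condition. In the rest of this section, $\mu_s$ means $\mu_s(d')$. For $f\in[J]$ and $u\le0$, let $y_{u,f}=\int_{\text{cell }f}m\,\mu_{-W}(\dd m)$ and
\begin{equation}\label{eq:w}
w_{u,f}^+=\widetilde By_{u,f}+\frac\eta J\one,\qquad w_{u,f}^-=\widetilde B^\top y_{u,f}+\frac\eta J\one .
\end{equation}
For $b\le0$ we set $\lambda_b^\pm(\xi,f)=\int_{I_b}w_{u,f}^\pm(z_\xi(u))\,\dd u\ge\alpha_b$. Thus the few initial stubs are informative in the ideal trial, while in a real trial they are pure guesses.

\begin{lemma}\label{lem:wave}
Let $d'<d$ and $\varepsilon>0$. Take $W$ large enough, and then $r$ and $J$ large enough and $\eta$ small enough, with $h=W/r$. There are tables such that, for every $L$, two independent nodes typical at $Lh$ satisfy, in the ideal trial,
\[
\E\big\{\widehat m^\top B\widehat m'-B(z(Lh),z'(Lh))\big\}^2\le\cR(d')+\varepsilon .
\]
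\end{lemma}

\begin{proof}
In this proof, constants do not depend on the tuning constants, and $W\ge1$.

\medskip\noindent\emph{(1) Measures of information.}
Let $\cV$ be the subspace given by Lemma~\ref{lem:structure} for the density $d'$. For $p\in\bS$, for $v\in\mathbb R^\cZ$ with $\one^\top v=0$, and for $y\ge0$, put
\[
F_{p,v}(y)=\frac{(v^\top By)^2}{p^\top By}+\frac{(y^\top Bv)^2}{y^\top Bp},\qquad
\|v\|_*=\sup_{y\in\cV,\,|y|\le1}\big(|v^\top By|+|y^\top Bv|\big),
\]
with $F_{p,v}(0)=0$. Let $\mathfrak F$ consist of the functions $F_{p,v}$ with $\|v\|_*=1$ and the functions $(\theta^\top y)^2/|y|$ with $\|\theta\|_2=1$. They are convex, homogeneous of degree one, and uniformly Lipschitz on the nonnegative vectors of $\cV$.

Write $F[\mu]=\int F\,\dd\mu$. For a label $Z$ and an observation $D$, write $F[Z;D]=\E F(\Pr(Z=\cdot\mid D))$. When all posteriors lie in $\cV$, the following hold for $F\in\mathfrak F$.
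\begin{enumerate}
\item[(P1)] $F[Z;D]$ does not increase when $D$ is replaced by a randomized function of $D$.
\item[(P2)] If the laws of $(Z,D)$ and $(Z',D')$ are at total variation distance $\delta$, then $|F[Z;D]-F[Z';D']|\le C\delta$.
\item[(P3)] Replacing $D$ by the cell that contains the posterior lowers $F[Z;D]$ by at most $C\delta_J$.
\end{enumerate}
Property (P1) is Jensen's inequality and (P3) is the Lipschitz bound. For (P2), homogeneity shows that $F[Z;D]$ is the integral of $F$ applied to the vector of joint densities of $(Z,D)$.

By (P2) and Lemma~\ref{lem:structure},
\begin{equation}\label{eq:mu}
|F[\mu_s]-F[\mu_{s'}]|\le C|s-s'|,\qquad \sup_sF[\mu_s]\le F[\mu_{-W}]+\omega(W),
\end{equation}
uniformly in $F\in\mathfrak F$, where $\omega(W)\to0$ as $W\to\infty$. Since the support of $\mu_0$ spans $\cV$, the quadratic form $\int\{(v^\top Bm)^2+(m^\top Bv)^2\}\mu_0(\dd m)$ has the same kernel as $\|v\|_*$. So there is $c_0>0$ with
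\begin{equation}\label{eq:c0}
F_{p,v}[\mu_s]\ge F_{p,v}[\mu_0]\ge c_0\qquad(s\le0,\ p\in\bS,\ \|v\|_*=1).
\end{equation}

\medskip\noindent\emph{(2) The induction hypothesis.}
Consider the state after round $\ell\ge0$, and let $u\in I_b$ with $1\le b\le\ell$. Let $y_{u,f}^\ell(a)$ be the probability that a node typical at $u$ is active in bin $b$, has $z(u)=a$, and has last sent $f$ on an additional stub in bin $b$. For $u\le0$ let $y_{u,f}^\ell=y_{u,f}$. Let $\Lambda_u^\ell$ put unit mass on each of the $2J$ vectors obtained from $y_{u,f}^\ell$ by \eqref{eq:w}. We let each point of this stream carry its tag $(\pm,f)$, which adds no information about the labels. By \eqref{eq:ideal}, the counts of last received symbols at an active node have the law of the binned counts of this stream.

Put $\delta=c_0(d-d')/(2d)$. We choose the tables so that, for every $\ell\ge0$,
\begin{equation}\label{eq:inv}
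y_{u,f}^\ell\in\cV\quad\text{and}\quad\sum_fF(y_{u,f}^\ell)\ge F[\mu_{u-\ell h}]-\delta\qquad(u\le\ell h,\ F\in\mathfrak F).
\end{equation}

Suppose \eqref{eq:inv} holds for $\ell$. Let $\cI_{p,v}$ be the form in Lemma~\ref{lem:compare}, so that $\cI_{p,v}(\Lambda[\mu])=F_{p,v}[\mu]$. As $\one^\top v=0$, the constant vectors added in $\widetilde B$ and in \eqref{eq:w} change only the denominators in $\cI_{p,v}(\Lambda_u^\ell)$, and they do so by a total of at most $4\eta$. Use $x^2/(y+\kappa)\ge x^2/y-(x/y)^2\kappa$ and \eqref{eq:c0}. For $\|v\|_*=1$ and small $\eta$ we get
\begin{equation}\label{eq:dom}
\cI_{p,v}(\Lambda_u^\ell)\ge d\sum_fF_{p,v}(y_{u,f}^\ell)-C\eta\ge d'F_{p,v}[\mu_{u-\ell h}]=\cI_{p,v}\big(d'\Lambda[\mu_{u-\ell h}]\big).
\end{equation}
The inequality between the outer terms extends to all $v$ by scaling, since the last term vanishes when $\|v\|_*=0$.

\medskip\noindent\emph{(3) One round.}
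Let bin $b$ be updated in round $\ell+1$, and put $t=(b-1)h$. Then $t\ge0$ and $\ell h-W<t\le\ell h$. Let $D_0$ be everything that a node typical at $t$ sees when it observes $(\Lambda_u^\ell)_{u\le\ell h}$. By Lemma~\ref{lem:structure}(b), its posteriors lie in $\cV$. By \eqref{eq:dom}, Lemma~\ref{lem:compare} and the fixed point property of $\mu$,
\begin{equation}\label{eq:D0}
F[z(t);D_0]\ge F[\mu_{t-\ell h}]\qquad(F\in\mathfrak F).
\end{equation}

Let $D_1$ be the node's summary if it is active in bin $b$, and $\varnothing$ otherwise. This is a function of $D_0$. We claim that $D_0$ can be simulated from $D_1$, jointly with $z(t)$, up to total variation distance $C(\ee^{-W}+Wh+W/J)$.

To see this, modify the law of $D_0$ in three ways. Draw the covariate from the label at the end of the entry bin. Delete the points in the entry bin. In each later bin, freeze the intensity of each tag at its value at the start of the bin. Within a bin the label changes with probability at most $\rho h$, and $\sum_f|y_{u,f}^\ell-y_{u',f}^\ell|\le Ch$. The age at $t$ is at most $W$ with probability $1-\ee^{-W}$, and then the stream is observed for a time at most $2W$. So the modification moves the law of $(z(t),D_0)$ by at most $C(\ee^{-W}+Wh)$.

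Under the modified law, given the entry bin, the covariate and the binned counts, the exact dates are independent of $z(t)$ and can be simulated. A node of age at most $W$ at $t$ is active in bin $b$ and in all bins after its entry bin up to $\ell$. Its summary therefore determines its counts unless one of them exceeds $J$, which has probability at most $CW/J$. This proves the claim.

Let $G_{\ell+1,b}$ send a summary to the cell containing $\Pr(z(t)=\cdot\mid D_1)$, and give inactive nodes the symbol $\varnothing$. Put $\varepsilon_1=\ee^{-W}+Wh+W/J+\delta_J$. The claim, \eqref{eq:D0} and (P1)--(P3) give
\begin{equation}\label{eq:symbol}
F[z(t);\text{symbol}]\ge F[\mu_{t-\ell h}]-C\varepsilon_1 .
\end{equation}
For $u\in I_b$, the vector $y_{u,f}^{\ell+1}$ is an integral of posteriors of $z(u)$ given $D_0$, so it lies in $\cV$. Dropping the symbol $\varnothing$ from \eqref{eq:symbol} costs $C\ee^{-2W}$, and passing from $t$ to $u$ costs $Ch$. Moreover $t-\ell h$ and $u-(\ell+1)h$ differ by at most $h$. By \eqref{eq:mu},
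\begin{equation}\label{eq:new}
\sum_fF(y_{u,f}^{\ell+1})\ge F[\mu_{u-(\ell+1)h}]-C\varepsilon_1\qquad(u\in I_b).
\end{equation}

\medskip\noindent\emph{(4) Closing the induction.}
Bin $b\ge1$ is updated for the last time in round $b+r-1$, when the index of $\mu$ in \eqref{eq:new} is within $h$ of $-W$. From then on,
\[
\sum_fF(y_{u,f}^\ell)\ge F[\mu_{-W}]-C\varepsilon_1\ge\sup_sF[\mu_s]-\omega(W)-C\varepsilon_1 .
\]
The same bound holds for $u\le0$, by (P3). Choose $W$, and then $r$ and $J$, so that $\omega(W)+C\varepsilon_1\le\delta$. Then \eqref{eq:inv} holds for $\ell=0$ and passes from $\ell$ to $\ell+1$.

Finally, apply \eqref{eq:symbol} with $\ell=L$ and $b=L+1$ to the functions $(\theta^\top y)^2/|y|$. Let $\bar m$ be the posterior of $z(Lh)$ given the final symbol, and let $\bar\Sigma=\E\bar m\bar m^\top$. Then $\bar\Sigma+C\varepsilon_1I\succeq\Sigma$, with $\Sigma$ computed at $d'$. The estimate $\bar m^\top B\bar m'$ has risk $\E B(z,z')^2-\tr(B\bar\Sigma B^\top\bar\Sigma)$. The trace is increasing on positive semidefinite matrices, so this risk is at most $\cR(d')+C\varepsilon_1$. Also $\E|\widehat m-\bar m|\le C\varepsilon_1$. Taking $\varepsilon_1$ small completes the proof.
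\end{proof}

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $k$ and take the vectors $m_i$ of Lemma~\ref{lem:genie}. We may truncate $\widehat P_T$ to $[0,\max B]$. Let $\cR_k$ be defined like $\cR(d)$, with $\mu_0^{(k)}$ in place of $\mu_0$. Conditioning on the $\sigma$-field of that lemma gives
\begin{equation}\label{eq:pyth}
\E\,\cL_T(\widehat P_T)=\cR_k+\E\,\frac1{N_T^2}\sum_{i,j}\big\{\widehat P_T(i,j)-m_i^\top Bm_j\big\}^2+o(1).
\end{equation}
For a permutation $\varpi$, consider the average over $i$ of $\one\{R(z_i(T))=\varpi(\widehat z_i)\}-m_i^R(\varpi(\widehat z_i))$. Its square is an average over pairs, so its second moment tends to zero by the same lemma. Hence
\begin{equation}\label{eq:err}
\E\err_T^R(\widehat z)=1-\E\max_\varpi\frac1{N_T}\sum_im_i^R(\varpi(\widehat z_i))+o(1).
\end{equation}
The right side is at least $1-\int\max m^R\,\dd\mu_0^{(k)}+o(1)$. Letting $k\to\infty$ proves both bounds. \qed

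\subsection{Proof of Theorem~\ref{thm:upper}}

Choose $W,r,J,\eta$ and the tables by Lemma~\ref{lem:wave}, with $\varepsilon/4$ in place of $\varepsilon$. We may take $h$ as small as we wish. Write $\boldsymbol\xi$ for the family of all types. Call a trial \emph{good} if its loss at date $Lh$ is at most $\cR(d')+\varepsilon/2$.

\medskip\noindent\emph{(1) One trial.}
In the ideal trial, the number of nodes present at $Lh$ is Poisson with mean $\ee^{Lh}$, and they carry independent copies of $(z(Lh),\widehat m)$. By Lemma~\ref{lem:wave} and Chebyshev's inequality, the ideal trial is good with probability $1-O(\ee^{-Lh})$.

For the chosen tables, let $\bP_{\boldsymbol\xi}$ and $\bQ_{\boldsymbol\xi}$ be the conditional laws of $\sigma=(\sigma_i)$ in the real and the ideal trial. Let $E_L$ be the set of $\sigma$ for which the trial is good and $\bQ_{\boldsymbol\xi}(\sigma)\le\ee^{CL}\bP_{\boldsymbol\xi}(\sigma)$. Lemma~\ref{lem:shadow} gives $\E\,\bQ_{\boldsymbol\xi}(E_L^c)=O(L^{-2})$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\bQ_{\boldsymbol\xi}(E_L)\ge1/2$ for all large $L$. For such $L$ we have $\bP_{\boldsymbol\xi}(E_L)\ge\ee^{-CL}/2$.

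A trial draws at most $r(L+1)$ tables from a fixed finite set, so it draws the chosen ones with probability at least $\ee^{-CL}$. Hence, for a constant $C_1\ge1$, almost surely
\begin{equation}\label{eq:one}
\Pr(\text{a trial is good}\mid\boldsymbol\xi)\ge\ee^{-C_1L}\qquad\text{for all large }L.
\end{equation}

\medskip\noindent\emph{(2) Many trials on the same data.}
The probability in \eqref{eq:one} averages over the links, which are common to all trials. Condition on $\boldsymbol\xi$. Let $A$ be the finite vector of link counts entering Step~1, and let $\widetilde A$ be the vector that Step~1 produces. Then $A=U+V$ and $\widetilde A=U+\widetilde V$, where $U$, $V$ and $\widetilde V$ count the kept, discarded and artificial links. Their coordinates are independent Poisson variables. Coordinatewise, $\E V$ and $\E\widetilde V$ are at least $c\,\E U$, with $c=\eta/\max\{1,d\max B\}$.

Apply Lemma~\ref{lem:reverse} to $\varphi(\widetilde A)=\Pr(\text{good}\mid\widetilde A,\boldsymbol\xi)$. With conditional probability at least $1-\ee^{-C_1L}$,
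\[
\Pr(\text{a trial is good}\mid A,\boldsymbol\xi)\ge\ee^{-C_2L}.
\]
Take $C_0=C_2+1$. Given $A$ and $\boldsymbol\xi$ the trials are independent, so all of them fail with probability at most $\exp(-\ee^L)$ on this event. Almost surely, some trial is therefore good for every large $L$.

\medskip\noindent\emph{(3) Selection.}
Write $N=N_{Lh}$ and $\bar B(i,j)=\tau_{L+1}^{-1}\int_{I_{L+1}}\ee^{-u}B(z_i(u),z_j(u))\,\dd u$. Given $\boldsymbol\xi$, the counts $A_{L+1}(i,j)$ are independent of the trials. The score in Step~5, divided by $N^2$, thus has conditional mean
\[
N^{-2}\sum_{i,j}\{\widehat P(i,j)-\bar B(i,j)\}^2-N^{-2}\sum_{i,j}\bar B(i,j)^2 .
\]
Its random part is a sum of independent Poisson variables with total mean of order $N$ and weights of order $1/N$. By Bernstein's inequality it deviates by more than $\varepsilon/8$ with probability at most $2\ee^{-cN}$. This remains summable over $L$ after a union bound over the trials. So, almost surely for large $L$, the selected trial minimizes the mean squared distance to $\bar B$ up to $\varepsilon/4$.

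Almost surely for large $L$, at most $C(1+\rho)hN$ nodes enter or redraw their label during $(Lh,(L+2)h]$, where $C$ is absolute. For every trial and every $T$ in this interval, $\cL_T$, $\cL_{Lh}$ and the mean squared distance to $\bar B$ therefore differ by at most $C'h$, where $C'$ depends only on $B$ and $\rho$. Choosing $2C'h\le\varepsilon/4$ proves the first assertion.

The loss is bounded, so the same bound holds in expectation. Letting $d'\uparrow d$ and $\varepsilon\downarrow0$, and using Theorem~\ref{thm:lower}, gives the second assertion. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}

We treat the row coordinate; the column coordinate is symmetric. Write $m^R$ and $m^C$ for the two marginals of $m$.

\medskip\noindent\emph{(1) The support of $\mu_0$ contains every vertex of $\bS$.}
In the experiment defining $\mu_0$, condition on the event that $\beta<-t$ and exactly $n$ points fall in $[-t,0]$. By Assumption~\ref{as:id}(ii), this observable event is independent of the labels. As $t\to0$, the label is constant on $[-t,0]$ with probability tending to one. Given that it equals $a$, the marks converge to independent draws from the law proportional to $w(a)\Lambda[\mu_0](\dd w)$, by Lemma~\ref{lem:structure}(a).

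If the means of these laws agree for $a$ and $a'$, then $\int\{w(a)-w(a')\}^2\Lambda[\mu_0](\dd w)=0$. By (iii), the rows of $B$ indexed by $a$ and $a'$ then agree, and so do the columns. By (i), $a=a'$. So the sample mean of the marks identifies $z(0)$ with conditional probability tending to one, as $t\to0$ and then $n\to\infty$. For each $a$, the posterior is therefore arbitrarily close to $\one_a$ with positive probability.

\medskip\noindent\emph{(2) Link intensities determine memberships.}
For a law $\Gamma$ of pairs $(m,\widehat m)\in\bS^2$ with first marginal $\Gamma_1$, put
\[
\Phi(\Gamma)=\iint(m^\top Bm'-\widehat m^\top B\widehat m')^2\,\dd\Gamma\,\dd\Gamma+\mathcal W_1(\Gamma_1,\mu_0),\qquad
H(\Gamma)=\min_\varpi\int|\widehat m^R-m^R\circ\varpi|\,\dd\Gamma,
\]
where $\mathcal W_1$ is the Wasserstein distance. Suppose $\Phi(\Gamma)=0$. Then $(m^R)^\top B_0m'^C=(\widehat m^R)^\top B_0\widehat m'^C$ for any two points of the support of $\Gamma$.

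By (1), for each $k$ the support has a point with $m^R=\one_k$. Let its $\widehat m^R$ be row $k$ of a matrix $U$. Define $V$ likewise from the column marginals. Then $B_0=UB_0V^\top$, so $\det U\det V=1$. By Hadamard's inequality, a stochastic matrix has determinant of modulus at most one, with equality only for permutation matrices. So $U$ and $V$ are permutation matrices. At every point of the support,
\[
(m^R)^\top B_0=(\widehat m^R)^\top B_0V^\top=(\widehat m^R)^\top U^{-1}B_0 ,
\]
and hence $H(\Gamma)=0$. Both functionals are continuous on a compact space of laws. It follows that $H\le\varepsilon/4+C_\varepsilon\Phi$ for some $C_\varepsilon$.

\medskip\noindent\emph{(3) Conclusion.}
Tune the algorithm so that $\limsup\E\,\cL_T\le\cR(d)+\varepsilon'$. Let $\Gamma_T$ be the empirical law of $(m_i,\widehat m_i)$, with $m_i$ from Lemma~\ref{lem:genie} at depth $k$. By that lemma and \eqref{eq:pyth},
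\[
\limsup_T\E\,\Phi(\Gamma_T)\le\cR(d)+\varepsilon'-\cR_k+\mathcal W_1(\mu_0^{(k)},\mu_0).
\]
For small $\varepsilon'$ and all large $k$, this gives $\limsup\E H(\Gamma_T)\le\varepsilon/2$. Since $\widehat z_i$ maximizes $\widehat m_i^R$,
\[
m_i^R(\varpi(\widehat z_i))\ge\max m_i^R-2|\widehat m_i^R-m_i^R\circ\varpi| .
\]
Insert this in \eqref{eq:err} and let $k\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Part (i) follows from Theorem~\ref{thm:lower}. For (ii), discard links at random to reach a continuity point $d''\in(d_*,d)$ of $\cR$. Then $\mu_0(d'')\ne\delta_\pi$, so $\cM^R(d'')<1-1/K$. The matrix $B$ is invertible, and Assumption~\ref{as:id} holds by Remark~\ref{rem:id}. Theorem~\ref{thm:labels} now applies.

For (iii), suppose $\mu_0(d)=\delta_\pi$, and put $\bar b=\pi^\top B\pi=1+1/K$. Write $B_{ij}(u)=B(z_i(u),z_j(u))$. Let $\mathrm I_T$ be the mutual information between the label paths and the links up to $T$, given the entry dates. The formula for the information carried by a point process \citep[Chapter~19]{LS} reads
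\[
\mathrm I_T=\E\int_0^Td\,\ee^{-u}\sum_{i,j\le N_u}B_{ij}(u)\ln\frac{B_{ij}(u)}{\E[B_{ij}(u)\mid\cF_u]}\,\dd u .
\]
By Lemma~\ref{lem:genie} with $k$ arbitrarily large, the denominator tends to $\bar b$ in probability for a uniform pair. Hence
\[
\lim_T\ee^{-T}\mathrm I_T=d\Big(\frac{2\ln2}K-\bar b\ln\bar b\Big)\ge\frac dK\Big(2\ln2-1-\frac1K\Big).
\]

For an upper bound, put $h_0=1/(8\rho+1)$. Record each node's label at entry and at those dates $T-jh_0$, $j\ge1$, at which it is present. Given the entry dates, this record has entropy at most $\ee^T(1+1/h_0)\ln K$. The information that remains given the record is at most the expected Kullback--Leibler divergence from the true link process to the Poisson process driven by the last recorded labels.

For $i\ne j$, the true and recorded values of $B_{ij}(u)$ form the pair $(1,2)$ with probability at most $2\rho h_0/K\le1/(4K)$. They form the pair $(2,1)$ with the same probability, since both values have the same law. The two cases contribute $1-\ln2$ and $2\ln2-1$ to the divergence, per unit of $d\,\ee^{-u}\dd u$. The terms $i=j$ contribute $O(T)$. Thus
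\[
\lim_T\ee^{-T}\mathrm I_T\le(2+8\rho)\ln K+\frac{d\ln2}{4K}.
\]
For $K\ge100$ we have $\frac74\ln2-1-\frac1K>\frac15$. So $d\le10(1+4\rho)K\ln K$. \qed

\section{Technical Lemmas}\label{app:lem}

\begin{lemma}\label{lem:genie}
Fix $k\ge1$. Let $m_i$ be the tree posterior of $z_i(T)$ computed from the depth-$k$ neighbourhood of $i$, with the labels at depth $k$ revealed. Put $m_i=\pi$ if that neighbourhood is not a tree. Let $i$ and $j$ be independent uniform nodes present at $T$. As $T\to\infty$, the pair $(m_i,m_j)$ converges in law to $\mu_0^{(k)}\otimes\mu_0^{(k)}$. Moreover, there is a $\sigma$-field $\mathcal G$, for which $\cF_T$, $i$, $j$, $m_i$, $m_j$ and the estimator's randomness are measurable, such that
\[
\Pr(z_i(T)=a,\ z_j(T)=a'\mid\mathcal G)-m_i(a)m_j(a')\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Measure dates from $T$. Over any bounded range of dates $u$, the law of large numbers shows that a node with label $a$ sends links at rate $d(B\pi)(a)+o(1)$. The destination is asymptotically a node typical at $u$, with its label biased by $B(a,\cdot)$. Incoming links behave likewise, with $B^\top$. The tree of Section~\ref{sec:bound} is almost surely finite to depth $k$. A breadth-first exploration therefore shows that the two neighbourhoods are disjoint trees with probability tending to one, and that they converge to independent copies of that tree.

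Let $\mathcal N$ be the set of nodes at distance less than $k$ from $i$ or $j$. It is determined by $\cF_T$, $i$ and $j$. Generate $\mathcal G$ by these, the estimator's randomness, and the paths of all nodes outside $\mathcal N$. Given $\mathcal G$, the paths in $\mathcal N$ have a density with respect to their prior given entry dates and covariates. It is proportional to the product of $B$ over the links meeting $\mathcal N$, times $\exp(-\Theta)$, where $\Theta$ is the integrated rate of all pairs meeting $\mathcal N$. The size of $\mathcal N$ and the ages of its members are tight. Hence, uniformly over the paths in $\mathcal N$,
\[
\Theta=\sum_{n\in\mathcal N}\int_{\beta_n}^Td\,(B\pi+B^\top\pi)(z_n(u))\,\dd u+o_p(1).
\]
Without the error term, this density is the product of the two tree posteriors.
\end{proof}

\begin{lemma}\label{lem:structure}
Fix a density, and let $\mu_s$ be the corresponding limit of \eqref{eq:rec}.
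\begin{enumerate}
\item[(a)] $\mu_s$ is nonincreasing in $s$ in the convex order, and so converges weakly as $s\to-\infty$. The joint laws of label and observation that define $\mu_s$ and $\mu_{s'}$ are within $(1+\rho)|s-s'|$ in total variation. In particular, $\mu_s$ is weakly continuous in $s$.
\item[(b)] There is a partition of $\cZ$ into classes with the following properties. Let $\cV$ be spanned by the vectors $(\pi_aM(a,x)\one\{a\in\mathcal C\})_a$, over classes $\mathcal C$ and covariate values $x$. Then the support of $\mu_0$ spans $\cV$, and every $\mu_s$ is supported in $\cV$. For $y\in\cV$, the vectors $By$ and $B^\top y$ are constant on classes. If all vectors of a stream are constant on classes, then a node observing it has its posterior of $z(u)$ in $\cV$, for every $u\ge\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s<s'$. After a shift of time, $\mu_s^{(k)}$ is the law of the posterior at date $s'$ when the tree is observed up to date $s'-s$ instead of $0$. This gives the monotonicity. A node typical at $s'$ has entered by $s$ with probability $\ee^{s-s'}$, and it is then typical at $s$. Its label changes in between with probability at most $\rho(s'-s)$. This gives the total variation bound.

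(b) Put two labels in the same class if $Bm$ and $B^\top m$ each take equal values at them, for all $m$ in the support of $\mu_u$ and all $u\le0$.

Suppose the vectors of a stream are constant on classes. Condition on the observations, the redraw dates and the path of classes. The stream then carries no further information. If $\mathcal C$ is the class at date $u$, the law of $z(u)$ is proportional to $\pi_aM(a,X)\one\{a\in\mathcal C\}$ before the first redraw, and to $\pi_a\one\{a\in\mathcal C\}$ after it. Both vectors lie in $\cV$, and hence so does the posterior. In particular, every $\mu_s$ is supported in $\cV$.

Now let $g$ be orthogonal to the support of $\mu_0$. We show that $g\perp\cV$. The conditional mean of $g(z(0))$ given the observations is zero, and so $\pi^\top g=0$. Let $\Xi_u=\int ww^\top\Lambda[\mu_u](\dd w)$. By (a), $\Xi_u$ is continuous and nonincreasing in $u$. Its range is thus a fixed space $\mathcal U$ for all $u$ below some $u_0\le0$, and the functions in $\mathcal U$ separate the classes.

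Fix vectors $\theta_1,\dots,\theta_n$ and a covariate value $x$. Test $g(z(0))$ against the sum, over distinct observed points $(u_l,w_l)$, of $\one\{X=x\}\prod_l\theta_l^\top w_l$ times an arbitrary bounded function of $(\beta,u_1,\dots,u_n)$. The Mecke formula \citep[Chapter~4]{LP} gives
\[
\E\Big[g(z(0))\,\one\{X=x\}\prod_{l=1}^n(\Xi_{u_l}\theta_l)(z(u_l))\ \Big|\ \beta\Big]=0
\]
for almost all, and by continuity for all, $\beta<u_1,\dots,u_n<u_0$. Let every $u_l$ decrease to $\beta$, and use $\E[g(z(0))\mid z(\beta)=a]=\ee^{\rho\beta}g(a)$. We get $\sum_a\pi_aM(a,x)g(a)\prod_l\psi_l(a)=0$ for all $n\ge0$ and $\psi_l\in\mathcal U$. Such products span the indicators of the classes, so $g\perp\cV$.

Thus the support of $\mu_0$ spans $\cV$. The statement about $By$ and $B^\top y$ now follows from the definition of the classes.
\end{proof}

\begin{lemma}\label{lem:compare}
For $p\in\bS$ and $\one^\top v=0$, let $\cI_{p,v}(\Lambda_u)=\int\frac{(w^\top v)^2}{w^\top p}\Lambda_u(\dd w)$. Suppose two streams on the same dates satisfy $\cI_{p,v}(\Lambda_u')\ge\cI_{p,v}(\Lambda_u)$ for all $u,p,v$. Let $m'$ and $m$ be the posteriors of $z(s)$ for a node typical at $s$ that observes $\Lambda'$ and $\Lambda$, respectively. Then for every vector $\theta$ and every positive vector $\psi$,
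\[
\E\frac{(\theta^\top m')^2}{\psi^\top m'}\ge\E\frac{(\theta^\top m)^2}{\psi^\top m}.
\]
\end{lemma}

\begin{proof}
Condition on $\beta$ and $X$, and tilt the law of the path by $\psi(z(s))$. Put $Y=\theta(z(s))/\psi(z(s))$. Up to a common factor, each side becomes the second moment of the posterior mean of $Y$ under the tilted law.

Split each stream into $n$ conditionally independent copies, each with $1/n$ of the intensity. This does not change the posterior. We replace the copies of $\Lambda/n$ by copies of $\Lambda'/n$ one at a time. Let $D$ denote the other $n-1$ copies, and put
\[
p_u(a)=\Pr(z(u)=a\mid D),\qquad v_u(a)=\operatorname{Cov}(Y,\one\{z(u)=a\}\mid D).
\]
Adding a copy of $\Lambda/n$ to $D$ raises the second moment by the expected squared change of the posterior mean.

If the copy is empty, the change is $O(1/n)$. The copy has two or more points with probability $O(n^{-2})$. It consists of the single point $(u,w)$ with density $n^{-1}w^\top p_u\{1+O(1/n)\}$, and the change is then $w^\top v_u/w^\top p_u+O(1/n)$. The increase is therefore
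\[
\frac1n\,\E\int_{u>\beta}\cI_{p_u,v_u}(\Lambda_u)\,\dd u+O(n^{-2}),
\]
and likewise for $\Lambda'$. Each replacement loses at most $O(n^{-2})$, uniformly over the $n$ replacements. Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:match}
Let a finite bipartite graph have edge weights $x_{ee'}\ge0$ and vertex weights $\phi_e\in[\phi_0,1]$, where $\phi_0>0$. Put
\[
Z=\sum_{\text{matchings}}\ \prod_{ee'\text{ matched}}x_{ee'}\prod_{e\text{ unmatched}}\phi_e,\qquad\Delta_e=\phi_e+\sum_{e'}x_{ee'}-1 .
\]
Then, with each edge counted once in the first sum,
\[
\ln Z\ge\sum_{ee'}x_{ee'}-\sum_e(1-\phi_e)-11\phi_0^{-3}\sum_e\Delta_e^2 .
\]
\end{lemma}

\begin{proof}
Put $x_e=\sum_{e'}x_{ee'}$, and suppose first that all $x_e\le1$. Let $e$ range over the left side and $e'$ over the right side, and put $Q(t)=\prod_e(\phi_e+\sum_{e'}x_{ee'}t_{e'})$. Then $Z=\prod_{e'}(\phi_{e'}+\partial_{e'})Q|_{t=0}$. By the weighted inequality of arithmetic and geometric means,
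\[
Q(t)\ge\prod_e\Big(\frac{\phi_e}{1-x_e}\Big)^{1-x_e}\prod_{e'}t_{e'}^{x_{e'}}\qquad(t>0),
\]
where a factor with exponent zero equals one.

Let $q$ be a real-rooted polynomial in one variable, with nonnegative coefficients and $q(0)>0$. Suppose $q(t)\ge c\,t^x$ for all $t>0$, where $x\in[0,1]$. We claim that for $\phi>0$,
\[
\phi q(0)+q'(0)\ge c\,\ee^{-x}\Big(\frac\phi{1-x}\Big)^{1-x}.
\]
This is clear if $x=0$. Otherwise let $\kappa=q'(0)/q(0)$. Factorizing $q$ gives $q(t)\le q(0)\ee^{\kappa t}$, so $\kappa>0$. Taking $t=x/\kappa$ gives $q(0)(\kappa/x)^x\ge c\,\ee^{-x}$. The claim follows from $\phi+\kappa\ge\{\phi/(1-x)\}^{1-x}(\kappa/x)^x$.

The polynomial $Q$ is real stable, meaning that it has no zero with all coordinates in the open upper half-plane. Applying $\phi+\partial_{e'}$, or fixing a variable at a real value, gives a real stable polynomial or zero \citep{BB}. Here the constant term stays positive. So we may apply the claim to one variable at a time, with the others fixed at positive values. With $e$ now ranging over both sides, we get
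\[
\ln Z\ge-\sum_{ee'}x_{ee'}+\sum_e(1-x_e)\ln\frac{\phi_e}{1-x_e}\ge\sum_{ee'}x_{ee'}-\sum_e(1-\phi_e)-\frac1{\phi_0}\sum_e\Delta_e^2 .
\]
The second step uses $y\ln(\phi/y)\ge(\phi-y)-(\phi-y)^2/\phi$.

In general, delete all edges at vertices with $x_e>1$. This can only lower $Z$. Such a vertex has $\Delta_e>\phi_0$ and $x_e\le1+\Delta_e\le2\Delta_e^2/\phi_0^2$. So the deleted weight $x_{\mathrm{del}}$ is at most $2\phi_0^{-2}\sum_e\Delta_e^2$. The new values $\Delta_e'$ lie in $[-1,1]$ and satisfy $\sum_e|\Delta_e'-\Delta_e|\le2x_{\mathrm{del}}$. Hence $\sum_e\Delta_e'^2\le\sum_e\Delta_e^2+4x_{\mathrm{del}}$. Applying the first case to the remaining edges gives the lemma.
\end{proof}

\begin{lemma}\label{lem:shadow}
Fix the tuning constants. For any tables, let $\bP_{\boldsymbol\xi}$ and $\bQ_{\boldsymbol\xi}$ be the laws of $\sigma$ given the types, in the real and the ideal trial. There is a constant $C$, independent of $L$ and of the tables, such that if $\boldsymbol\xi$ follows Assumption~\ref{as:nodes} and $\sigma$ is drawn from $\bQ_{\boldsymbol\xi}$, then
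\[
\Pr\big\{\bQ_{\boldsymbol\xi}(\sigma)>\ee^{CL}\,\bP_{\boldsymbol\xi}(\sigma)\big\}\le C/L^2 .
\]
\end{lemma}

\begin{proof}
\emph{(1) The likelihood ratio.}
Given $\boldsymbol\xi$ and $\sigma$, number the stubs. Each stub $e$ has a received history $\mathrm{in}(e)$. It also has a sent history $\mathrm{out}(e)$, computed from the other stubs of its node. Let $\xi_e$ be the type of its node, and let $\lambda_e$ be the ideal mean of the count to which $e$ belongs. Call a $+$ stub $e$ and a $-$ stub $e'$ in the same bin $b\ge1$ \emph{compatible} if $\mathrm{in}(e)=\mathrm{out}(e')$ and $\mathrm{in}(e')=\mathrm{out}(e)$. Put
\[
x_{ee'}=\frac{k_b(\xi_e,\xi_{e'})}{\lambda_e\lambda_{e'}}\one\{e,e'\text{ compatible}\},\qquad\phi_e=\frac{\alpha_b}{\lambda_e}.
\]
For $b\le0$ put $k_b=0$ and $x_{ee'}=0$, and define $\phi_e$ in the same way. Let $Z_b$ be the sum in Lemma~\ref{lem:match} for the stubs of bin $b$.

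Given the links and the dummy histories, exactly one assignment of histories to the links obeys the update rules, by induction on the rounds. So $\bP_{\boldsymbol\xi}(\sigma)$ is the expected number of assignments that obey the rules and have counts $\sigma$. An assignment with counts $\sigma$ obeys the rules exactly when every link joins compatible stubs.

Specify the number $n$ of links for each ordered pair of nodes, bin and pair of histories. Specify also the number $n'$ of dummy stubs for each node, bin, sign and history. The expected number of assignments with these numbers is
\[
\exp\Big(-\sum k_b-\sum\alpha_b\Big)\prod\frac{k_b^{\,n}}{n!}\prod\frac{\alpha_b^{\,n'}}{n'!},
\]
where the exponent is minus the total expected number of links and dummy stubs. The same numbers arise from exactly $\prod\sigma!/(\prod n!\prod n'!)$ matchings of the numbered stubs. Since $\bQ_{\boldsymbol\xi}(\sigma)=\prod\ee^{-\lambda}\lambda^\sigma/\sigma!$, we obtain
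\begin{equation}\label{eq:lr}
\ln\frac{\bQ_{\boldsymbol\xi}(\sigma)}{\bP_{\boldsymbol\xi}(\sigma)}=\sum_{b\le L}\Big[\sum_{i,j}k_b(\xi_i,\xi_j)-\sum_{i,\pm,f}\{\lambda_b^\pm(\xi_i,f)-\alpha_b\}-\ln Z_b\Big],
\end{equation}
where $i$ and $j$ range over the nodes active in bin $b$.

All $\lambda_e$ and $\alpha_b$ lie between two positive constants, so $\phi_e\in[\phi_0,1]$ for a constant $\phi_0>0$. The bins $b\le0$ contribute to \eqref{eq:lr} at most a constant times the number of their stubs. This number has bounded moments, since only nodes entering in $(-2W,0]$ are involved.

\medskip\noindent\emph{(2) Cancellation of the first-order terms.}
Fix $b\ge1$. In the ideal trial, the pairs $\omega_i=(\xi_i,\sigma_i)$ of the nodes active in bin $b$ form a Poisson process $\Pi$. Let $\bar\nu$ be its intensity and $\widetilde\Pi=\Pi-\bar\nu$. Let $x(e,\omega')$ be the sum of $x_{ee'}$ over the stubs $e'$ of $\omega'$ in bin $b$ with sign opposite to $e$.

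Let $e$ be a $+$ stub. A node of type $\zeta$ has $-$ stubs with history $\mathrm{out}(e)$ at intensity $\lambda_b^-(\zeta,\mathrm{out}(e))$, and this intensity cancels the factor $\lambda_{e'}$. By the Mecke formula, what such a stub sends has law $q_b(\cdot\mid\zeta)$. So \eqref{eq:ideal} gives
\begin{equation}\label{eq:mecke}
\int x(e,\omega')\,\bar\nu(\dd\omega')=\frac1{\lambda_e}\int k_b(\xi_e,\zeta)\,q_b(\mathrm{in}(e)\mid\zeta)\,\nu(\dd\zeta)=1-\phi_e .
\end{equation}
The same holds for $-$ stubs. In particular, $\Delta_e=\int x(e,\omega')\,\widetilde\Pi(\dd\omega')$.

Let $Y(\omega,\omega')$ be the sum of $x(e,\omega')$ over the $+$ stubs of $\omega$ in bin $b$, and let $\bar k=\iint k_b\,\dd\nu\,\dd\nu$. By \eqref{eq:mecke} and \eqref{eq:ideal}, $\iint Y\,\dd\bar\nu\,\dd\bar\nu=\bar k$. The same two equations give
\begin{align*}
\sum_{i,j}k_b(\xi_i,\xi_j)-\sum_{i,\pm,f}\{\lambda_b^\pm(\xi_i,f)-\alpha_b\}&=\iint k_b\,\dd\widetilde\Pi\,\dd\widetilde\Pi-\bar k,\\
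\sum_{ee'}x_{ee'}-\sum_e(1-\phi_e)&=\iint Y\,\dd\widetilde\Pi\,\dd\widetilde\Pi-\bar k,
\end{align*}
where the integrals include the diagonal. By Lemma~\ref{lem:match}, the $b$th term of \eqref{eq:lr} is at most
\[
S_b=\iint(k_b-Y)\,\dd\widetilde\Pi\,\dd\widetilde\Pi+11\phi_0^{-3}\sum_e\Delta_e^2 .
\]

\medskip\noindent\emph{(3) Moments.}
Put $n_b=\ee^{bh}$, and let $D(\omega)$ be one plus the number of stubs of $\omega$ in bin $b$. Then $\int D^p\,\dd\bar\nu\le C_pn_b$ for every $p$. If $|H(\omega_1,\dots,\omega_j)|\le\prod_lD(\omega_l)$, then
\begin{equation}\label{eq:mom}
\E\Big(\int H\,\dd\widetilde\Pi^{\otimes j}\Big)^4\le C_jn_b^{2j}.
\end{equation}
Indeed, the first cumulant measure of $\widetilde\Pi$ vanishes, and each higher one is $\bar\nu$ placed on the diagonal. The moment is thus a sum over partitions of the $4j$ variables into blocks of size at least two. There are at most $2j$ blocks, and each contributes a factor $O(n_b)$.

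We have $k_b\le C/n_b$ and $x(e,\omega')\le CD(\omega')/n_b$. By \eqref{eq:mom}, the first term of $S_b$ is bounded in $L^4$. Next,
\[
\sum_e\Delta_e^2=\iiint\sum_{e\in\omega}x(e,\omega')x(e,\omega'')\;\Pi(\dd\omega)\,\widetilde\Pi(\dd\omega')\,\widetilde\Pi(\dd\omega'').
\]
Substitute $\Pi=\bar\nu+\widetilde\Pi$. This gives a double integral whose kernel is at most $Cn_b^{-1}D(\omega')D(\omega'')$, and a triple integral whose kernel is at most $Cn_b^{-2}D(\omega)D(\omega')D(\omega'')$. Both are bounded in $L^4$ by \eqref{eq:mom}. Hence $\E S_b^4\le C$.

The variable $S_b$ depends only on the nodes active in bin $b$. Bins at distance at least $2r$ involve disjoint ranges of entry dates. So the $S_b$ within one residue class modulo $2r$ are independent. It follows that $\E\{\sum_{b=1}^L(S_b-\E S_b)\}^4\le CL^2$ and $\sum_{b=1}^L\E S_b\le CL$. Markov's inequality completes the proof.
\end{proof}

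\begin{lemma}\label{lem:reverse}
Let $U$, $V$ and $\widetilde V$ be finite vectors of the same length, all of whose coordinates are independent Poisson variables. Suppose $\E V\ge c\,\E U$ and $\E\widetilde V\ge c\,\E U$ coordinatewise, where $c>0$. There is $C$, depending only on $c$, with the following property. If $0\le\varphi\le1$ and $\E\varphi(U+\widetilde V)\ge\delta$ with $\delta\in(0,1/2]$, then
\[
\Pr\big\{\E[\varphi(U+\widetilde V)\mid U+V]<\delta^C\big\}\le\delta .
\]
\end{lemma}

\begin{proof}
We use the following result of \citet[Corollary~1.9 and Theorem~1.14]{MOS}. Let $\mathbf x$ have a product law on a finite space. Obtain $\mathbf x'$ by independently keeping each coordinate with probability $\varrho<1$ and resampling it otherwise. If two sets $E$ and $E'$ each have probability at least $\delta$, then $\Pr(\mathbf x\in E,\ \mathbf x'\in E')\ge\delta^{2/(1-\sqrt\varrho)}$.

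Split $V=V_1+V_2$ and $\widetilde V=\widetilde V_1+\widetilde V_2$ into independent Poisson vectors, with $\E V_1=\E\widetilde V_1=c\,\E U$. The pair $(U+V_1,U+\widetilde V_1)$ is a total variation limit of sums of Bernoulli arrays related as above, with $\varrho=1/(1+c)$. So it obeys the same inequality.

Let $\varphi_0(U+V)\in[0,1]$ have mean at least $\delta$. Average $\varphi_0$ over $V_2$ and $\varphi$ over $\widetilde V_2$. Each average is at least $\delta/2$ with probability at least $\delta/2$. Therefore
\[
\E\,\varphi_0(U+V)\varphi(U+\widetilde V)\ge(\delta/2)^{2+2/(1-\sqrt\varrho)}\ge\delta^C .
\]
If the event in the lemma had probability more than $\delta$, its indicator would be a choice of $\varphi_0$ that violates this bound.
\end{proof}

\end{document}
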